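# Approximate p-efficient points of a normal distribution in almost linear time, for fixed level and tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be the distribution function of a centered normal vector with $n$ components, arbitrary correlations and variances at most one. For a fixed level $p$ and a fixed additive tolerance, we minimize a weighted average of the coordinates over the set $\{F\ge p\}$. The method is randomized, and needs $n^{1+o(1)}$ operations and polylogarithmically many samples. It follows that a linear program with such a joint probabilistic constraint can be solved, up to a fixed shift of the right-hand sides, by $O(\log^2 n)$ ordinary linear programs and $n^{1+o(1)}$ further operations. We also approximate the optimal transport cost from a standard normal distribution to $n$ points of the unit ball, in any dimension, in almost linear time and with additive error $O(\log^{-1/5}n)$. The bounds are asymptotic in $n$, and are not polynomial in the reciprocal of the tolerance.

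**Keywords** Probabilistic constraints · p-efficient points · Randomized methods · Optimal transport

## 1 Introduction

We study the effort needed to solve the probabilistic constrained problem

$$\min\ c^Tx\quad\text{subject to}\quad x\in\mathcal X,\quad F(Tx)\ge p, \tag{1}$$

where $\mathcal X$ is a polytope given by linear inequalities, the matrix $T$ has $n$ rows, and $F$ is the distribution function of a normal vector $\xi$. The nonlinear part of (1) is concentrated in the problem

$$\min\ w^Tz\quad\text{subject to}\quad F(z)\ge p, \tag{2}$$

where $w$ is a *price vector*, meaning $w\ge0$ and $\sum_i w_i=1$. Our question is how the effort of solving (2) grows with $n$.

Prékopa (1990) introduced p-efficient points, the minimal points of the feasible set of (2). Dentcheva et al. (2000) generated such points by alternating between a linear master problem and the subproblem (2). As the subproblem is expensive, Dentcheva et al. (2004) and van Ackooij et al. (2017) developed methods that accept approximate solutions of it.

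Fábián et al. (2019), the starting point of this paper, replace (2) with an unconstrained subproblem and treat it by gradient estimates. Their reason is that a gradient of $F$ costs about as much as $n$ function values. They bound the number of descent steps in terms of global bounds on the Hessian which, as they point out, $-\log F$ does not satisfy.

A function value takes at least $n$ operations, so a gradient computed componentwise takes at least $n^2$. Scenario-based methods, such as those of Luedtke et al. (2010) and Peña-Ordieres et al. (2020), meet a similar barrier even at modest accuracy.

**Example 1** Let the components of $\xi$ be independent standard normal variables, and let $w_i=1/n$. For fixed $p$, the optimum of (2) is $\sqrt{2\log n}-o(1)$. The componentwise maximum of $N$ scenarios satisfies all of them, and has expected cost at most $\sqrt{2\log N}$. Hence the sampled problem has bounded bias only if $N\ge n^{1-o(1)}$. Writing down that many scenarios takes $n^{2-o(1)}$ operations.

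We show that almost linear effort is sufficient, under the following assumption.

**Assumption 2** The vector $\xi$ is normal, with zero mean and variances at most one. Its covariance matrix is otherwise arbitrary, and may be singular. The level $p\in(0,1)$ and the tolerance $\eta>0$ are fixed, and $n$ is sufficiently large in terms of $p$ and $\eta$.

When the components are standardized, $\eta$ is measured in standard deviations. We work with real numbers. An arithmetic step, a comparison, the evaluation of an elementary function, and the drawing of a uniform or normal number each count as one operation.

**Theorem 3** *Let Assumption 2 hold. There is a randomized procedure that receives a price vector $w$ and $\lceil\log^7n\rceil$ independent samples of $\xi$, and does the following with probability at least $1-1/n$. Within*

$$n\exp\big(O(\log^{5/6}n)\big) \tag{3}$$

*operations, it returns a point $z$ such that $F(z)\ge p$ and $w^Tz$ exceeds the infimum in (2) by at most $\eta$.*

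The output has $n$ components, so the exponent of $n$ cannot be improved. If $\xi$ is given as a matrix times a standard normal vector, then the samples cost $\lceil\log^7n\rceil$ matrix-vector products. Problem (2) is thus solved for $n^{o(1)}$ times the cost of a single scenario.

**Theorem 4** *Let Assumption 2 hold, and let (1) be feasible. From the same samples we can find, with probability at least $1-1/n$, a point $x\in\mathcal X$ such that $c^Tx$ is at most the optimum of (1), and $F(Tx+\eta\mathbf 1)\ge p$. This takes $O(\log^2n)$ linear programs of the form (20) below, and a number of further operations bounded by (3).*

The proofs go through a transport problem. Given points $\hat a_1,\dots,\hat a_n\in\mathbb R^m$ and a price vector $w$, let

$$W=\max\ \mathrm E\big(\hat a_I^T\zeta\big)=\inf_z\Big\{w^Tz+\mathrm E\max_i\,(\hat a_i^T\zeta-z_i)\Big\}. \tag{4}$$

The first maximum is over all couplings of a standard normal vector $\zeta$ and an index $I$ with distribution $w$. The second equality is Kantorovich duality. The squared Wasserstein distance between $\zeta$ and $\hat a_I$ is $m+\sum_iw_i\|\hat a_i\|^2-2W$.

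**Theorem 5** *Let $\|\hat a_i\|\le1$ for every $i$, and let $n$ be sufficiently large. With probability at least $1-1/n$, we can compute $W$, and a solution $z$ of the minimization problem in (4), each with an additive error $O(\log^{-1/5}n)$ in value. The number of operations is $O(nm\log^7n)$ plus (3).*

For comparison, the stochastic gradient method of Genevay et al. (2016) scans all $n$ points for each sample. Agarwal et al. (2024) obtain nearly linear time for semi-discrete transport, with a factor exponential in the dimension. Andoni and Zhang (2023) obtain subquadratic time for transport between finite sets in high dimension, with an exponent that tends to 2 as the relative error tends to zero. We know of no earlier almost linear bound for (2) or (4) at the present accuracy, without restrictions on dimension or correlation.

The remaining sections proceed as follows. Section 2 collects known inequalities and reduces the dimension. Section 3 contains the main new idea. Each row searches a shared random tree for scenarios in which it is the most violated row, and the rows that arrive at the same scenario supply cuts to one another. This yields an overestimate of a gradient. In Sect. 4 we use the overestimates to prune scenario trees. Section 5 corrects the remaining error by a polynomial model, and proves Theorem 5. Theorems 3 and 4 are proved in Sect. 6.

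## 2 Notation and a reduction in dimension

We put

$$\ell=\log n,\qquad \epsilon=\ell^{-1/5},\qquad \theta=\ell^{-2},\qquad \beta=\lceil\exp(\ell^{5/6})\rceil,\qquad d=\lceil\ell^7\rceil .$$

The bound (3) is $n\beta^{O(1)}$. Throughout, $n$ is sufficiently large. We often use that $\exp(\ell^{4/5}(\log\ell)^{O(1)})=\beta^{o(1)}$. An event is called *very likely* if it fails with probability at most $n^{-2+o(1)}$. This property is kept when $n^{o(1)}$ events are intersected.

Let $\gamma$ denote the standard normal distribution on $\mathbb R^d$, and let $\zeta,\zeta'$ be independent vectors with this distribution. Norms $\|f\|_r$ of functions refer to $\gamma$. The univariate normal density and distribution function are $\varphi$ and $\Phi$, and KL denotes relative entropy.

### 2.1 Inequalities for the normal distribution

The following facts hold in every dimension. For (b)–(e), see Bakry et al. (2014).

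(a) Marginals of logconcave functions are logconcave, and so are normal distribution functions (Prékopa 1973).

(b) We have $\operatorname{Var}f(\zeta)\le\mathrm E\|\nabla f(\zeta)\|^2$. If $f$ is 1-Lipschitz, then $\mathrm E\,e^{t(f-\mathrm Ef)}\le e^{t^2/2}$ for every real $t$.

(c) If $f$ is 1-Lipschitz and $\gamma(f\le s)\ge\Phi(t)$, then $\gamma(f\le s+r)\ge\Phi(t+r)$ for $r\ge0$. Hence the quantiles of $f(\zeta)$ at levels $p',p''$ differ by at most $|\Phi^{-1}(p')-\Phi^{-1}(p'')|$.

(d) If a distribution $\varrho$ has a logconcave density with respect to $\gamma$, then $\mathrm{KL}(\nu\|\varrho)\le\frac12\int\|\nabla\log(d\nu/d\varrho)\|^2d\nu$.

(e) Let $\mathcal N_\rho f(y)=\mathrm Ef(\rho y+\sqrt{1-\rho^2}\,\zeta)$ for $0\le\rho\le1$. This operator multiplies Hermite polynomials of degree $j$ by $\rho^j$, and $\|\mathcal N_\rho f\|_2\le\|f\|_{1+\rho^2}$.

(f) If $Y$ has a logconcave density with respect to $\gamma$, then $\mathrm Ef(Y-\mathrm EY)\le\mathrm Ef(\zeta)$ for every convex $f$ (Hargé 2004).

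### 2.2 A model with few factors

This step is the usual comparison of normal maxima; see Chernozhukov et al. (2015).

**Observation 6** *From $d$ samples of $\xi$ we obtain, in $O(nd)$ operations, vectors $a_1,\dots,a_n$ in the unit ball of $\mathbb R^d$ for which the following is very likely. With*

$$M_z(y)=\max_i\,(a_i^Ty-z_i),$$

*we have, for every $z$ and every twice continuously differentiable $\chi:\mathbb R\to\mathbb R$,*

$$\Big|\mathrm E\chi\big(\max_i(\xi_i-z_i)\big)-\mathrm E\chi\big(M_z(\zeta)\big)\Big|\le O(1/\ell)\,\big(\sup|\chi'|+\sup|\chi''|\big). \tag{5}$$

*Proof* Form the vector of the $d$ sampled values of $\xi_i$, divide it by $\sqrt d$, and project it onto the unit ball. Call the result $a_i$. By Bernstein's inequality, it is very likely that $|a_i^Ta_j-\mathrm E\xi_i\xi_j|=O(\sqrt{\ell/d})=O(\ell^{-3})$ for all $i,j$.

The function $H(v)=\theta\log\sum_ie^{(v_i-z_i)/\theta}$ differs from $\max_i(v_i-z_i)$ by at most $1/\ell$. The absolute values of the second partial derivatives of $\chi\circ H$ sum to at most $\sup|\chi''|+2\sup|\chi'|/\theta$. Let $\xi'=(a_i^T\zeta)_i$ be independent of $\xi$, and let $\xi^t=\sqrt t\,\xi+\sqrt{1-t}\,\xi'$. Integration by parts gives

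$$\frac d{dt}\mathrm E(\chi\circ H)(\xi^t)=\frac12\sum_{i,j}\big(\mathrm E\xi_i\xi_j-a_i^Ta_j\big)\,\mathrm E\,\partial_{ij}(\chi\circ H)(\xi^t),$$

and (5) follows. □

From now on the vectors $a_i$ are fixed and satisfy (5). Every $M_z$ is 1-Lipschitz. We call the indices $i$ *rows*.

## 3 Overestimating a gradient

In this section and the next, $z$ is fixed. For a set $S$ of rows and $i\in S$, let

$$\pi_i^S(y)=\frac{\exp\big((a_i^Ty-z_i)/\theta\big)}{\sum_{j\in S}\exp\big((a_j^Ty-z_j)/\theta\big)},\qquad V_i^S=-\log\pi_i^S.$$

The superscript is omitted when $S$ contains every row. The function $V_i^S$ is nonnegative, convex and $L$-Lipschitz with $L=2/\theta$. Moreover $V_i^S\le V_i$.

A normal vector will be revealed in stages. Let

$$s_k=(1-\epsilon)^k,\qquad h_k=s_k-s_{k+1}=\epsilon s_k,$$

and let $K$ be the least integer with $s_K\le L^{-2}$. Then $K=O(\epsilon^{-1}\log\ell)$. We put

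$$P_{ik}(y)=\mathrm E\,\pi_i(y+\sqrt{s_k}\,\zeta)\qquad(0\le k\le K).$$

These numbers sum to 1 over $i$. They form the negative gradient, with respect to $z$, of a smoothed expected maximum.

**Theorem 7** *Given $k\le K$, a point $y$ and a set $S$ of rows, we can compute in $|S|\beta$ operations numbers $\widehat P_i\ge0$ $(i\in S)$ whose sum is at most 1. With probability at least $1-n^{-4}$, they satisfy $\widehat P_i\ge P_{ik}(y)/\beta$ for every $i\in S$.*

### 3.1 A control problem

We fix a row $i$ and write $U_k=-\log P_{ik}$. These functions are nonnegative, smooth and $L$-Lipschitz. They are convex by (a). We show that they nearly satisfy a dynamic programming equation. Let $\kappa=(1-8\epsilon^2)^{-1}$.

**Observation 8** *We have $V_i\le U_K+1$. For every $k<K$ and every $y$, there is a vector $u$ such that*

$$\frac{\|u\|^2}{2h_k}+\mathrm E\,U_{k+1}\big(y+u+\sqrt{h_k}\,\zeta\big)\le\kappa\,U_k(y). \tag{6}$$

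*Proof* By (b) and Jensen's inequality,

$$U_K(y)\ge\mathrm EV_i(y+\sqrt{s_K}\zeta)-L^2s_K/2\ge V_i(y)-1.$$

Next we bound the Hessian of $U=U_{k+1}$ at a point $y'$. Write $s=s_{k+1}$. Let $\varrho$ have density $v\mapsto\exp(U(y')-V_i(y'+\sqrt s\,v))$ with respect to $\gamma$, and let $\Sigma$ be its covariance matrix. Differentiation gives $s\nabla^2U(y')=I-\Sigma$. As $U$ is convex, the eigenvalues $\sigma_j$ of $\Sigma$ lie in $(0,1]$. Since $V_i\ge0$, and a normal distribution has the largest entropy for a given covariance,

$$U(y')\ge\mathrm{KL}(\varrho\|\gamma)\ge\frac12\sum_j(\sigma_j-1-\log\sigma_j)\ge\frac14\sum_j(1-\sigma_j)^2.$$

In terms of the Frobenius norm, this means

$$\|\nabla^2U_{k+1}\|_F^2\le4U_{k+1}/s_{k+1}^2. \tag{7}$$

Now let $f(v)=U_{k+1}(y+\sqrt{h_k}\,v)$, so that $U_k(y)=-\log\mathrm Ee^{-f(\zeta)}$. Let $\bar v$ minimize $\|v\|^2/2+\mathrm Ef(v+\zeta)$, and let $J$ be the minimum. Then $\bar v=-\mathrm E\nabla f(\bar v+\zeta)$. The difference $J-U_k(y)$ is the relative entropy of the distribution of $\bar v+\zeta$ with respect to the normalization of $e^{-f}\gamma$. Applying (d), (b) and (7) in turn,

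$$J-U_k(y)\le\tfrac12\mathrm E\|\bar v+\nabla f(\bar v+\zeta)\|^2\le\tfrac12\mathrm E\|\nabla^2f(\bar v+\zeta)\|_F^2\le\frac{2h_k^2}{s_{k+1}^2}\,\mathrm Ef(\bar v+\zeta)\le8\epsilon^2J.$$

Thus (6) holds with $u=\sqrt{h_k}\,\bar v$. □

### 3.2 Steering with shared random vectors

Different rows will want different controls $u$. To make the rows meet, we let them select their moves from a common stock.

Let $b=\lceil e^{1/\epsilon}\rceil$, and let $\lambda$ be the expected maximum of $b$ independent standard normal variables. It is classical that $0\le2\log b-\lambda^2=O(\log\log b)$. Hence

$$\alpha:=\frac{2\log(2b)}{\lambda^2}\quad\text{satisfies}\quad1\le\alpha\le1+O(\epsilon\log\ell).$$

A *menu* of variance $h$ consists of independent standard normal vectors $Y_{mjc}$, where $m\ge1$, $1\le j\le m$ and $1\le c\le b$. They are generated only when needed. A *word* $\omega=(c_1,\dots,c_m)$ has weight and displacement

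$$\mathrm{wt}(\omega)=(2b)^{-m},\qquad\Delta(\omega)=\sqrt{h/m}\,\sum_{j=1}^mY_{mjc_j}.$$

The weights of all words sum to 1.

**Observation 9** *Given $u$ independent of the menu, we can select a word $\omega$ such that*

$$-\log\mathrm{wt}(\omega)\le\alpha\frac{\|u\|^2}{2h}+\log(2b), \tag{8}$$

*and, for every convex function $f$,*

$$\mathrm Ef\big(\Delta(\omega)-u\big)\le\mathrm Ef(\sqrt h\,\zeta). \tag{9}$$

*The selection takes $O\big((1+\|u\|^2/h)\,bd\big)$ operations.*

*Proof* Let $m=1+\lfloor\|u\|^2/(h\lambda^2)\rfloor$, which gives (8). The vector $v=u/(\lambda\sqrt{mh})$ has norm at most 1. Extend it to a unit vector $\tilde v\in\mathbb R^{d+1}$, and extend each $Y_{mjc}$ by a new independent normal coordinate. For each $j$, let $c_j$ be the index whose extended vector has the largest inner product with $\tilde v$.

The selected extended vectors are independent. Each has mean $\lambda\tilde v$, and has the logconcave density $y\mapsto b\,\Phi(\tilde v^Ty)^{b-1}$ with respect to the standard normal distribution. Hence $\mathrm E\Delta(\omega)=u$. Applying (f) to one summand at a time gives (9). □

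### 3.3 A contest among the rows

We define a recursive procedure $\mathrm{Contest}(k,y,S)$. For each $i\in S$ it returns a *share* $r_i$, a *loss* $v_i$ and a *slope* $g_i$.

If $k=K$, it returns

$$r_i=\pi_i^S(y),\qquad v_i=V_i^S(y),\qquad g_i=\nabla V_i^S(y)=\frac1\theta\Big(\sum_{j\in S}\pi_j^S(y)\,a_j-a_i\Big).$$

This takes $O(|S|d)$ operations in total.

If $k<K$, it performs $R=\lceil L^3\rceil$ rounds. Round $t$ consists of the following steps.

1. Row $i$ sets $u_{it}$ equal to $-h_k$ times the average of $g_{i1},\dots,g_{i,t-1}$. In the first round, $u_{i1}=0$.
2. A fresh menu of variance $h_k$ is opened for all the rows of $S$. Row $i$ selects a word $\omega_{it}$ for $u_{it}$, according to Observation 9.
3. The rows are grouped by their words. For each nonempty group $S_\omega$, we call $\mathrm{Contest}(k+1,\,y+\Delta(\omega),\,S_\omega)$ with fresh randomness. Row $i$ receives $(r_{it},v_{it},g_{it})$ from the call of its group.

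The output is

$$r_i=\frac1R\sum_t\mathrm{wt}(\omega_{it})\,r_{it},\qquad v_i=\frac1R\sum_t\Big(\frac{\|u_{it}\|^2}{2h_k}+v_{it}\Big),\qquad g_i=\frac1R\sum_tg_{it}.$$

**Observation 10** *The output always satisfies $\sum_{i\in S}r_i\le1$, $\|g_i\|\le L$ and*

$$-\log r_i\le\alpha v_i+(K-k)\log(2b). \tag{10}$$

*Moreover, for every $i\in S$ and every point $y'$ fixed before the call, we have with $U_k=-\log P_{ik}$*

$$\mathrm E\big[v_i+g_i^T(y'-y)\big]\le\kappa^{K-k}U_k(y')+K-k+1. \tag{11}$$

*Proof* We use downward induction on $k$. The bound on the shares holds because the weights of the words sum to 1. The bound on the slopes is preserved by averaging. Inequality (10) follows from (8) and the convexity of $-\log$.

For $k=K$, inequality (11) follows from

$$v_i+g_i^T(y'-y)\le V_i^S(y')\le V_i(y')\le U_K(y')+1.$$

This holds whichever rows happen to be present in $S$.

Let $k<K$. Write $h=h_k$ and omit the index $i$. Let $u$ be the vector of Observation 8 for the point $y'$. Define $f_t(u')=\|u'\|^2/(2h)+g_t^Tu'$. The vector $u_{t+1}$ minimizes $f_1+\dots+f_t$. By induction on the number of terms, this implies $\sum_tf_t(u_{t+1})\le\sum_tf_t(u)$. We also have $\|\nabla f_t(u_t)\|\le2L$ and $\|u_{t+1}-u_t\|\le2hL/t$. Therefore

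$$\frac1R\sum_t\big(f_t(u_t)-f_t(u)\big)\le\frac{4hL^2(1+\log R)}R\le1.$$

Substituting this in the definition of the output, we obtain

$$v+g^T(y'-y)\le1+\frac{\|u\|^2}{2h}+\frac1R\sum_t\Big[v_t+g_t^T(y'-y+u-u_t)\Big]. \tag{12}$$

Condition on everything that precedes the recursive call of round $t$. That call is made at $y+\Delta(\omega_t)$. We apply the induction hypothesis to it with the comparison point $y'+u+\Delta(\omega_t)-u_t$. We then average over the selection of $\omega_t$, using (9) and the convexity of $U_{k+1}$. The expectation of each bracket in (12) is thus at most

$$\kappa^{K-k-1}\,\mathrm EU_{k+1}(y'+u+\sqrt h\,\zeta)+K-k.$$

Together with (6), this proves (11). □

*Proof of Theorem 7* Consider a row with $P_{ik}(y)\ge1/n$, so that $U:=U_k(y)\le\ell$. We have $\alpha\kappa^K=1+O(\epsilon\log\ell)$ and $K\log(2b)=O(\ell^{2/5}\log\ell)$. Taking $y'=y$ in Observation 10 gives

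$$\mathrm E(-\log r_i)\le U+O(\ell^{4/5}\log\ell)\le U+\tfrac14\log\beta.$$

Since $-\log r_i\ge0$, Markov's inequality shows that $-\log r_i\le U+\frac12\log\beta$ with probability at least $1/\ell$.

Run the contest $J=\lceil5\ell^2\rceil$ times independently. Let $\widehat P_i$ be $1/(2n)$ plus half the average share of row $i$. These numbers sum to at most 1. Except with probability $n^{-5}$, our row obtains

$$\widehat P_i\ge P_{ik}(y)/(2J\sqrt\beta)\ge P_{ik}(y)/\beta.$$

Rows with $P_{ik}(y)<1/n$ are covered by the term $1/(2n)$. A union bound gives the stated probability.

Each row takes part in $O(R^K)$ rounds and terminal calls of a contest. As $\|u_{it}\|\le h_kL$, each of these costs $b\,\ell^{O(1)}$ operations per row, including the grouping by sorting. The total per row is $\exp(O(\ell^{1/5}\log^2\ell))\le\beta$. □

### 3.4 On related methods

Observation 8 is a discrete-time form of the variational formula of Boué and Dupuis (1998); see also Lehec (2013). Nesting one stochastic approximation scheme in another is the approach of Lan and Zhou (2021) to multistage problems. Step 1 is the follow-the-leader rule, with its usual analysis (Hazan et al. 2007).

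Selecting from shared random objects, at a cost close to a relative entropy, is known from channel simulation (Harsha et al. 2010) and from compression by sparse regression (Venkataramanan et al. 2014). Trees of normal vectors are used for near neighbor search by Andoni et al. (2017). Deák (1980) already assembled many directions from a few random vectors.

What appears to be new is the source of the cuts. No row ever evaluates its function $V_i$, which would take $n$ operations. It learns only from the rows it meets, and (11) holds regardless of which rows those are.

## 4 Working with pruned scenario trees

Let $\mu_i$ be the measure with density $\pi_i$ with respect to $\gamma$, so that $\sum_i\mu_i=\gamma$. We construct a sample that nearly dominates these measures. Its excess is bounded by

$$C_1=\ell\,2^K,$$

which is much smaller than $\beta$.

**Theorem 11** *In $n\beta^{O(1)}$ operations we can construct random, finitely supported measures $\widehat\mu_1,\dots,\widehat\mu_n$ on $\mathbb R^d$ such that*

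$$\mathrm E\sum_i\widehat\mu_i\le C_1\gamma, \tag{13}$$

*and, for any Borel sets $E_1,\dots,E_n$ fixed in advance,*

$$\mathrm E\sum_i\big(\mu_i(E_i)-\widehat\mu_i(E_i)\big)_+\le\beta^{-1/4}. \tag{14}$$

*Proof* A *profile* is a sequence $\mathbf N=(N_0,\dots,N_K)$ of nonnegative integer powers of $\beta$, with $N_{k+1}\in\{N_k,\beta N_k\}$ and $N_K\le\beta^2n$. There are at most $C_1$ profiles. We build one tree for each.

The root is at the origin and has $N_1$ children. For $1\le k<K$, each node of level $k$ has $N_{k+1}/N_k$ children. For $k<K$, a child of a node of level $k$ is displaced from it by an independent copy of $\sqrt{h_k}\,\zeta$. Each node of level $K$ has a single child, a *leaf*, displaced by an independent copy of $\sqrt{s_K}\,\zeta$. Every leaf position has distribution $\gamma$.

Each node of level $k\le K$ carries a list of rows. We apply Theorem 7 at the position of the node to the list of its parent, or to all rows in the case of the root. We keep the rows with

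$$\widehat P_i\ge N_k/(\beta^4n).$$

At most $\beta^4n/N_k$ rows remain, so every level costs $n\beta^{O(1)}$ operations. Consider a leaf at $y$ whose parent has the list $S$. For every $i\in S$, it adds the mass $\pi_i^S(y)/N_K$ to $\widehat\mu_i$ at $y$. Inequality (13) is immediate.

To prove (14), let $X_0=0,X_1,\dots,X_{K+1}$ be the positions along one branch. We write $P_{ik}$ for $P_{ik}(X_k)$. This is a martingale with terminal value $\pi_i(X_{K+1})$. Call a pair of a row $i$ and a branch *regular* if

$$P_{i0}\ge\frac1{\beta n},\qquad P_{ik}\ge\frac{P_{ij}}\beta\quad(j<k\le K),\qquad P_{i,k+1}\le\beta P_{ik}\quad(k<K).$$

Let the row be drawn with the probabilities $\pi_i(X_{K+1})$. The first condition fails with probability at most $1/\beta$. For given $j<k$, the second fails with probability

$$\sum_i\mathrm E\big[P_{ik}\mathbf 1\{P_{ik}<P_{ij}/\beta\}\big]\le1/\beta.$$

For the third, apply (e) with $\rho=\sqrt\epsilon$ to the function $v\mapsto\pi_i(X_k+\sqrt{s_k}\,v)$, whose values lie in $[0,1]$. This gives $\mathrm E[P_{i,k+1}^2\mid X_k]\le P_{ik}^{2/(1+\epsilon)}$. For a given $k$, the failure probability is therefore at most

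$$\sum_i\mathrm E\frac{P_{i,k+1}^2}{\beta P_{ik}}\le\frac1\beta\,\mathrm E\sum_iP_{ik}^{1-2\epsilon}\le\frac{n^{2\epsilon}}\beta.$$

As $n^{2\epsilon}=\beta^{o(1)}$, irregular pairs have total probability at most $\beta^{-1/2}$.

To a regular pair we assign the sequence in which $N_k$ is the least power of $\beta$ not below $\beta n\max_{j\le k}P_{ij}$. Regularity shows that this is a profile, and that

$$\beta nP_{ik}\le N_k\le\beta^3nP_{ik}\qquad(0\le k\le K). \tag{15}$$

Define a function $f=f_i^{\mathbf N}$ of a branch. It equals $\pi_i(X_{K+1})$ if $X_{K+1}\in E_i$ and the pair is regular with profile $\mathbf N$. Otherwise it is zero. Let $Z_i^{\mathbf N}$ be the average of $f$ over the branches of the tree of profile $\mathbf N$. Then

$$\sum_i\Big|\mu_i(E_i)-\sum_{\mathbf N}\mathrm EZ_i^{\mathbf N}\Big|\le\beta^{-1/2}.$$

Theorem 7 is applied at most $n^2$ times, so all its applications succeed with probability at least $1-n^{-2}$. In that case the right inequality of (15) keeps row $i$ on every list along a branch with $f>0$. Since $\pi_i^S\ge\pi_i$, we get $\widehat\mu_i(E_i)\ge\sum_{\mathbf N}Z_i^{\mathbf N}$.

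It remains to bound the fluctuation of $Z_i^{\mathbf N}$. Let $G_k=\mathrm E[f\mid X_0,\dots,X_k]$. We reveal the tree level by level. The nodes of one level are conditionally independent, hence

$$\operatorname{Var}Z_i^{\mathbf N}\le\sum_{k=1}^K\frac{\mathrm EG_k^2}{N_k}+\frac{\mathrm Ef^2}{N_K}.$$

We have $G_k\le P_{ik}$, and $G_k=0$ unless the left inequality of (15) holds at $k$. Thus $\mathrm EG_k^2/N_k\le P_{i0}/(\beta n)$. By (b) and $L^2s_K\le1$, we also have $\mathrm E[\pi_i(X_{K+1})^2\mid X_K]\le e^2P_{iK}^2$. So the last term is at most $e^2P_{i0}/(\beta n)$. The Cauchy–Schwarz inequality gives

$$\sum_i\mathrm E\big|Z_i^{\mathbf N}-\mathrm EZ_i^{\mathbf N}\big|\le\sqrt{(K+8)/\beta}.$$

The left-hand side of (14) is at most $\beta^{-1/2}+n^{-2}+C_1\sqrt{(K+8)/\beta}\le\beta^{-1/4}$. □

## 5 Handling the transport problem

The sample of Theorem 11 may use the normal distribution $C_1$ times over. We show that this does little harm, provided the low-degree moments are correct. The moments are regulated by a polynomial that serves as a model of $M_z$. Let

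$$C_2=4\ell^5C_1,\qquad H=\log(C_2/\epsilon),\qquad D=\lceil4H^2/\epsilon^2\rceil.$$

Let $\mathcal P$ be the set of polynomials $\psi$ on $\mathbb R^d$ of degree at most $D$, with $\mathrm E\psi(\zeta)=0$ and $\|\psi\|_2\le1$. Since $D=O(\ell^{4/5}\log^2\ell)$, the set $\mathcal P$ is a Euclidean unit ball of dimension at most $(d+1)^D\le\beta$.

### 5.1 Thresholds for a given model

**Observation 12** *Given a price vector $w$ and $\psi\in\mathcal P$, we can construct in $n\beta^{O(1)}$ operations a random point $z\in[0,3\ell]^n$ and random distributions $\nu_i$, each finitely supported or equal to $\gamma$, such that*

$$z_i\le\int\big(a_i^Ty-\psi(y)\big)\,d\nu_i(y),\qquad\mathrm E\sum_iw_i\nu_i\le C_2\gamma,\qquad\mathrm E\int(M_z-\psi)_+\,d\gamma=O(\ell^{-1/2}). \tag{16}$$

*Proof* Initially every row is active, with $z_i=\theta\lceil2\ell/\theta\rceil$. In each round we apply Theorem 11 at the current $z$, with

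$$E_i=\{y:\ a_i^Ty-\psi(y)>z_i\}.$$

An active row with $\widehat\mu_i(E_i)>\theta w_i$ is frozen, and $\nu_i$ is the normalized restriction of $\widehat\mu_i$ to $E_i$. If the common threshold of the remaining active rows is zero, they are frozen with $\nu_i=\gamma$. Otherwise their thresholds are lowered by $\theta$, and the next round begins. Frozen rows keep their thresholds.

The first inequality of (16) holds by construction. There are at most $3\ell^3$ rounds, and a row frozen in the first way has $w_i\nu_i\le\widehat\mu_i/\theta$. Hence (13) gives the second inequality.

For the third, let $z$ be the final point, and let $\mu_i^z$ denote the measure $\mu_i$ belonging to it. Put $E_i^+=\{y:a_i^Ty-\psi(y)>z_i+\theta\}$. The rows frozen in the first round contribute to $\sum_i\mu_i^z(E_i^+)$ at most

$$\gamma(M_0>\ell)+\gamma(\psi<-\ell)\le2\ell^{-2}.$$

Consider a row $i$ frozen later, and let $z'$ be the point of the preceding round. Then $z'\ge z$ and $z_i'=z_i+\theta$, so that $\mu_i^z\le e\,\mu_i^{z'}$. The set tested in that round was $E_i^+$, and its sampled measure was at most $\theta w_i$. Summing (14) over the rounds gives

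$$\mathrm E\sum_i\mu_i^z(E_i^+)\le2\ell^{-2}+e\theta+3e\ell^3\beta^{-1/4}=O(\ell^{-2}).$$

Suppose that $M_z(y)-\psi(y)>\theta(\ell+2)$. Every row with $y\notin E_i^+$ then has $\pi_i(y)\le e^{-\ell-1}$, and these rows have total weight at most $1/e$. Consequently the set of such points $y$ has expected $\gamma$-measure $O(\ell^{-2})$.

Since $z\ge0$, we have $\|(M_z-\psi)_+\|_2=O(\sqrt\ell)$. By the Cauchy–Schwarz inequality, the last expression of (16) is at most $\theta(\ell+2)+O(\ell^{-1/2})$. □

### 5.2 Accuracy of a polynomial model

**Observation 13** *Let $f$ be 1-Lipschitz with $\mathrm Ef(\zeta)=0$. There is $\psi^\star\in\mathcal P$ such that $\int|f-\psi^\star|\,d\nu\le4\epsilon$ for every distribution $\nu\le C_2\gamma$.*

*Proof* Let $\vartheta=\epsilon/\sqrt{2H}$ and $\rho=\cos\vartheta\le e^{-\vartheta^2/2}$. Let $\psi^\star$ be the Hermite expansion of $\mathcal N_\rho f$, truncated at degree $D$. By (b) we have $\|f\|_2\le1$. By (e), $\psi^\star\in\mathcal P$ and

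$$\|\mathcal N_\rho f-\psi^\star\|_2\le\rho^D\le e^{-H}.$$

We now use the rotation argument of Maurey and Pisier (Pisier 1986). Let $\zeta_t=\zeta\cos t+\zeta'\sin t$. Its derivative $\dot\zeta_t$ is standard normal and independent of $\zeta_t$, and

$$f(\zeta_\vartheta)-f(\zeta)=\int_0^\vartheta\nabla f(\zeta_t)^T\dot\zeta_t\,dt.$$

Jensen's inequality, applied in $t$ and in $\zeta'$, gives $\mathrm E\exp\big(s(\mathcal N_\rho f-f)\big)\le e^{s^2\vartheta^2/2}$ for every real $s$. Hence $\gamma(|\mathcal N_\rho f-f|>t)\le2e^{-t^2/(2\vartheta^2)}$. The integral of this bound over $t\ge\epsilon$ is at most $2e^{-H}$. Altogether

$$\int\big(|f-\psi^\star|-\epsilon\big)_+\,d\gamma\le3e^{-H}=3\epsilon/C_2,$$

which implies the statement. □

### 5.3 A stochastic gradient procedure for the model

In Sect. 6 we shall need a source distribution other than $\gamma$.

**Proposition 14** *Let $\sigma$ be a distribution with $\sigma\le C_0\gamma$, where $C_0$ is a constant, and let*

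$$\Psi(z)=w^Tz+\int M_z\,d\sigma.$$

*With $\beta^4$ samples from $\sigma$ and $n\beta^{O(1)}$ operations, we can find a random point $\bar z\in[0,3\ell]^n$ such that $\mathrm E\Psi(\bar z)\le\inf\Psi+9\epsilon$.*

*Proof* We represent polynomials in the orthonormal Hermite basis, and start with $\psi_1=0$. In step $t=1,\dots,\beta^4$, we apply Observation 12 to $\psi_t$, obtaining $z^t$ and $\nu^t=\sum_iw_i\nu_i$. We draw $y_t$ from $\sigma$ and $y_t'$ from $\nu^t$. Let $G_t$ be the gradient of the linear function $\psi\mapsto\psi(y_t)-\psi(y_t')$. The next model $\psi_{t+1}$ is the projection of $\psi_t-\beta^{-3}G_t$ onto $\mathcal P$. The output $\bar z$ is the average of the points $z^t$.

Given the earlier steps, the distributions of $y_t$ and $y_t'$ are both bounded by $C_2\gamma$. Hence $\mathrm E\|G_t\|^2\le4C_2\beta\le\beta^2$. For a fixed $\psi^\star\in\mathcal P$,

$$\|\psi_{t+1}-\psi^\star\|_2^2\le\|\psi_t-\psi^\star\|_2^2-2\beta^{-3}\langle G_t,\psi_t-\psi^\star\rangle+\beta^{-6}\|G_t\|^2.$$

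Summing over $t$, as in Zinkevich (2003), we obtain

$$\frac1{\beta^4}\sum_t\mathrm E\int(\psi_t-\psi^\star)\,d(\sigma-\nu^t)\le\frac1\beta. \tag{17}$$

Fix any $z^\star$. Adding a multiple of $\mathbf 1$ does not change $\Psi(z^\star)$, so we may assume $\mathrm EM_{z^\star}(\zeta)=0$. Let $\psi^\star$ be the polynomial of Observation 13 for $M_{z^\star}$. Since $a_i^Ty\le z_i^\star+M_{z^\star}(y)$, the first inequality of (16) gives

$$w^Tz^t\le w^Tz^\star+\int(M_{z^\star}-\psi_t)\,d\nu^t.$$

Therefore

$$\Psi(z^t)-\Psi(z^\star)\le\int(\psi_t-M_{z^\star})\,d(\sigma-\nu^t)+C_0\int(M_{z^t}-\psi_t)_+\,d\gamma.$$

We take expectations. Observation 13 applies to $\sigma$ and to $\mathrm E\nu^t$, so replacing $M_{z^\star}$ with $\psi^\star$ costs at most $8\epsilon$. By (16), (17) and the convexity of $\Psi$,

$$\mathrm E\Psi(\bar z)-\Psi(z^\star)\le8\epsilon+1/\beta+O(\ell^{-1/2})\le9\epsilon.\qquad\square$$

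*Proof of Theorem 5* Apply Observation 6 to the vector $\xi$ whose components are the inner products of the points $\hat a_i$ with a standard normal vector of $\mathbb R^m$. This takes $O(nmd)$ operations. By (5) with $\chi(t)=t$, the objective in (4) changes by $O(1/\ell)$, uniformly in $z$.

Run Proposition 14 with $\sigma=\gamma$ independently $\lceil3\ell\rceil$ times. By Markov's inequality, it is very likely that some output is $18\epsilon$-optimal. Estimate each objective value from $\lceil\ell^3\rceil$ samples. By (b), it is very likely that all these errors are at most $\epsilon$. Return the point with the smallest estimate, together with that estimate. □

## 6 From transport to probabilistic problems

In this section, constants may depend on $p$ and $\eta$, but never on $n$. Let $q(z)$ be the least $s$ with $F(z+s\mathbf 1)\ge p$. It is the $p$-quantile of $\max_i(\xi_i-z_i)$, and the infimum in (2) equals $\inf_z\{w^Tz+q(z)\}$.

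### 6.1 A smoothed quantile

Like Peña-Ordieres et al. (2020), we smooth the quantile. Let $\tau\in(0,1)$, and let $\zeta_0$ be an independent standard normal variable. For a 1-Lipschitz function $f$, let $Q(f)$ be the $p$-quantile of $f(\zeta)+\tau\zeta_0$. Thus

$$\mathrm E\,\Phi\big((Q(f)-f(\zeta))/\tau\big)=p. \tag{18}$$

The functional $Q$ is monotone and commutes with the addition of constants.

We have $\mathrm P(|\tau\zeta_0|>\sqrt\tau)\le\tau$. Apply (5) with $\chi(t)=\Phi((Q(M_z)-t)/\tau)$. It follows that, up to an error of $\sqrt\tau$, the number $Q(M_z)$ lies between the quantiles of $\max_i(\xi_i-z_i)$ at the levels $p\pm2\tau$. This maximum is a 1-Lipschitz function of a standard normal vector. By (c), we can fix a constant $\tau$ such that

$$|Q(M_z)-q(z)|\le\eta\quad\text{for every }z. \tag{19}$$

Let $\sigma_f$ be the distribution whose density with respect to $\gamma$ is proportional to $\varphi((Q(f)-f)/\tau)$.

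**Observation 15** *There is a constant $C$ with the following properties. For 1-Lipschitz functions $f,f'$ and $h=f'-f$, we have $\sigma_f\le C\gamma$, $|Q(f)-\mathrm Ef|\le C$, and*

$$|Q(f')-Q(f)|\le C\|h\|_1,\qquad\Big|Q(f')-Q(f)-\int h\,d\sigma_f\Big|\le C\operatorname{Var}h(\zeta).$$

*Proof* The normalizing factor $\mathrm E\varphi((Q(f)-f)/\tau)$ is $\tau$ times the density of $f(\zeta)+\tau\zeta_0$ at its $p$-quantile. This variable is a 2-Lipschitz function of $(\zeta,\zeta_0)$. By (c), the factor is at least $\tau\varphi(\Phi^{-1}(p))/2$. Hence $\sigma_f\le C_0\gamma$ with a constant $C_0$. The bound on $|Q(f)-\mathrm Ef|$ follows from (b) and Chebyshev's inequality.

For $0\le t\le1$, the function $f_t=f+th$ is 1-Lipschitz. Let $s(t)=Q(f_t)$ and $A_t=(s(t)-f_t)/\tau$. Differentiating (18) gives

$$s'(t)=\int h\,d\sigma_{f_t},\qquad s''(t)=-\frac{\mathrm E\big[\varphi'(A_t)\,(s'(t)-h)^2\big]}{\tau\,\mathrm E\varphi(A_t)}.$$

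Thus $|s'|\le C_0\|h\|_1$. Moreover $(s'-\mathrm Eh)^2\le C_0\operatorname{Var}h$, so that $\mathrm E(s'-h)^2\le(1+C_0)\operatorname{Var}h$. This gives $|s''|=O(\operatorname{Var}h)$, and Taylor's theorem completes the proof. □

### 6.2 Bounding the optimality gap

We minimize

$$\Theta(z)=w^Tz+Q(M_z).$$

This function does not change when a multiple of $\mathbf 1$ is added to $z$. It is convex by (a). Indeed, $Q(M_z)\le s$ means that the distribution function of the normal vector $(a_i^T\zeta+\tau\zeta_0)_i$ is at least $p$ at $z+s\mathbf 1$.

Linearizing $Q$ at $M_z$, while keeping the maximum, yields a transport problem. Its objective and its gap at $z$ are

$$\Psi_z(z')=w^Tz'+\int M_{z'}\,d\sigma_{M_z},\qquad\Gamma(z)=\Psi_z(z)-\inf\Psi_z\ge0.$$

This gap controls the original one, with a constant independent of $n$.

**Observation 16** *There is a constant $c_0>0$ such that $\Gamma(z)\ge c_0\big(\Theta(z)-\inf\Theta-2\eta\big)$ for every $z$.*

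*Proof* Fix any $z^\star$. Shift both points so that $Q(M_z)=Q(M_{z^\star})=0$, and let $h=M_z-M_{z^\star}$. By Observation 15 and (b), $\|h\|_2$ is bounded by a constant. We have $(|h|-\Lambda)_+\le h^2/\Lambda$. So there is a constant $\Lambda$ with

$$C\,\mathrm E(|h|-\Lambda)_+\le\eta/2.$$

Put $\delta=\sum_iw_i(z_i-z_i^\star-\Lambda)_+$ and $\Gamma=\Gamma(z)$.

First let $z^1=\min(z,\,z^\star+\Lambda\mathbf 1)$, taken componentwise. Then $w^Tz^1=w^Tz-\delta$ and $M_{z^1}=\max(M_z,M_{z^\star}-\Lambda)$. Hence $\Psi_z(z^1)\le\Psi_z(z)-\delta+\eta/2$, which gives $\delta\le\Gamma+\eta/2$.

Next let $z^2$ be the projection of $z^\star$ onto the box $z+[-\Lambda,\Lambda]^n$. Then $w^Tz^2\le w^Tz^\star+\delta$ and $M_{z^2}\le\max(M_{z^\star},M_z-\Lambda)$. Observation 15 gives $Q(M_{z^2})\le\eta/2$. Hence

$$\Theta(z^2)\le\Theta(z^\star)+\Gamma+\eta.$$

Finally let $z^3=z+t(z^2-z)$ with $t=\min\{1,\eta/(C\Lambda^2)\}$. We have $|M_{z^3}-M_z|\le t\Lambda$ everywhere. By Observation 15 and the convexity of $\Theta$,

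$$-\Gamma\le\Psi_z(z^3)-\Psi_z(z)\le\Theta(z^3)-\Theta(z)+t\eta\le t\big(\Theta(z^\star)-\Theta(z)+\Gamma+2\eta\big).$$

As $z^\star$ was arbitrary, the statement holds with $c_0=t/2$. □

### 6.3 Generating an approximate p-efficient point

*Proof of Theorem 3* We start at $z=0$ and perform $\lceil\ell\rceil$ steps of the following kind.

First we estimate $Q(M_z)$ by the empirical $p$-quantile $s$ of $\lceil\ell^3\rceil$ samples of $M_z(\zeta)+\tau\zeta_0$. By Hoeffding's inequality, it is very likely that $s$ lies between the true quantiles at the levels $p\pm\epsilon$. Then (c) gives $|s-Q(M_z)|=O(\epsilon)$.

Let $\sigma$ have density proportional to $\varphi((s-M_z)/\tau)$ with respect to $\gamma$. When $s$ is accurate, this density differs from that of $\sigma_{M_z}$ by $O(\epsilon)$, uniformly. Since $\operatorname{Var}M_{z'}\le1$, the objective of Proposition 14 for $\sigma$ differs from $\Psi_z$ by $O(\epsilon)$ at every $z'$. We sample $\sigma$ by rejection. A trial costs $O(nd)$ operations, and its acceptance probability is bounded below by a constant. It is very likely that no sample needs more than $\ell^2$ trials.

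Proposition 14 now returns a point $\bar z$, and we move to $z^+=z+\epsilon(\bar z-z)$. We have

$$M_{z^+}\le M_z+\epsilon(M_{\bar z}-M_z),\qquad\operatorname{Var}(M_{\bar z}-M_z)\le4.$$

By Observation 15,

$$\Theta(z^+)\le\Theta(z)+\epsilon\big(\Psi_z(\bar z)-\Psi_z(z)\big)+4C\epsilon^2.$$

All the points lie in $[0,3\ell]^n$, where $\Theta$ varies by $O(\ell)$. Inaccurate estimates $s$ therefore contribute $o(\epsilon^2)$ to expectations. Writing $g(z)=\Theta(z)-\inf\Theta$ and using Observation 16, we get

$$\mathrm Eg(z^+)-2\eta\le(1-c_0\epsilon)\big(\mathrm Eg(z)-2\eta\big)+O(\epsilon^2).$$

We have $w^Tz+\mathrm EM_z\ge0$ for every $z$, hence $\inf\Theta\ge-C$ and $g(0)=O(\sqrt\ell)$. After $\lceil\ell\rceil$ steps, $\mathrm Eg\le2\eta+O(\epsilon)\le3\eta$.

We repeat the whole process $\lceil3\ell\rceil$ times. It is very likely that one of the final points has $g\le6\eta$. Estimate $Q(M_z)$ by a number $s$ at each final point, as above, and select the point with the smallest $w^Tz+s$. Return $z+(s+2\eta)\mathbf 1$.

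By (19), it is very likely that this point is feasible in (2), and that its cost is at most $\inf\Theta+9\eta$. Again by (19), that cost exceeds the infimum in (2) by at most $10\eta$. Replacing $\eta$ with $\eta/10$ completes the proof. □

**Remark 17** The subproblem of Fábián et al. (2019) is the maximization of $u^Tz+\log F(z)$ for a given $u\le0$. It can be solved within the same bound, to a fixed additive accuracy, when $0<\|u\|_1=O(1)$. Let $v(p)$ be the infimum in (2) for $w=-u/\|u\|_1$. The task is to maximize $\log p-\|u\|_1v(p)$. The function $v$ is nondecreasing and, by (c), 1-Lipschitz in $\Phi^{-1}(p)$. Hence it is enough to try a fixed finite set of levels $p$.

### 6.4 The constrained problem

We combine Theorem 3 with the decomposition of Dentcheva et al. (2000), and update the prices by multiplicative weights. The following form of that rule is standard (Arora et al. 2012). Suppose that vectors $r^t\in[-B,B]^n$ are revealed for $t=1,\dots,J$. Let the price vector $w^t$ have components proportional to $\exp\big(-B^{-1}\sqrt{\ell/J}\sum_{j<t}r_i^j\big)$. Then

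$$\frac1J\sum_t(w^t)^Tr^t\le\min_i\frac1J\sum_tr_i^t+2B\sqrt{\ell/J}.$$

*Proof of Theorem 4* Let $\mathcal L=\{z:F(z)\ge p\}$ and $\mathcal Z=[-2\sqrt\ell,2\sqrt\ell]^n$. Every point of $\mathcal L$ satisfies the lower bounds of $\mathcal Z$. Truncating its coordinates from above at $2\sqrt\ell$ lowers $F$ by at most $1/n$. By (c), the truncated point plus $\eta\mathbf 1$ belongs to $\mathcal L$.

In step $t$, apply Theorem 3 to $w^t$, and let $z^t\in\mathcal Z$ be the truncated output. The same samples serve in every step, because (5) is uniform in $z$. Let $(x^t,y^t)$ solve the linear program

$$\min\ c^Tx\quad\text{subject to}\quad x\in\mathcal X,\quad y\in\mathcal Z,\quad y\le Tx,\quad(w^t)^Ty\ge(w^t)^Tz^t-2\eta. \tag{20}$$

Update the prices with $r^t=y^t-z^t$, taking $B=4\sqrt\ell$ and $J=\lceil64\ell^2/\eta^2\rceil$.

The proof of Theorem 3 shows that all $J$ calls are very likely to succeed. Assume that they do. Let $x^\star$ be optimal in (1), and let $y^\star$ be the truncation of $Tx^\star$. As $y^\star+\eta\mathbf 1\in\mathcal L$, the pair $(x^\star,y^\star)$ is feasible in (20). Hence $c^Tx^t\le c^Tx^\star$ for every $t$.

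Let bars denote averages over the steps. The bound for multiplicative weights gives $\bar y\ge\bar z-3\eta\mathbf 1$. The set $\mathcal L$ is convex, so $\bar z+\eta\mathbf 1\in\mathcal L$. Therefore $T\bar x+4\eta\mathbf 1\in\mathcal L$ and $c^T\bar x\le c^Tx^\star$.

To avoid forming $\bar x$, we solve one more linear program, minimizing $c^Tx$ over $x\in\mathcal X$ with $Tx\ge\bar y$. This is (20) with $y$ fixed and the last constraint omitted. Its solution has both properties of $\bar x$. It remains to replace $\eta$ with $\eta/4$. □

## 7 Conclusion and discussion

For a fixed level and a fixed additive tolerance, an approximate p-efficient point of any normal distribution with variances at most one can be generated in $n^{1+o(1)}$ operations. Neither a gradient of $F$ nor a full scenario matrix is needed. Most scenarios are seen only by the few rows for which they matter.

The tolerance refers to right-hand sides, not to probabilities. In Example 1, a shift by a fixed $\eta$ changes $F$ substantially when $n$ is large. The point of Theorem 3 is feasible, but the point of Theorem 4 need not be. A feasible solution of (1) is obtained by applying Theorem 4 to the constraint $F(Tx-\eta\mathbf 1)\ge p$, when this can be satisfied. Its cost is then compared with the optimum of that tightened problem.

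The results concern asymptotic complexity. The value of $n$ from which our estimates apply grows at least exponentially in $1/\eta$, and the method has not been implemented.

The restriction on accuracy has a definite source. A row may receive mass in a tree from which its strongest rival has been pruned, so Theorem 11 gives only an overestimate. Correcting this requires a polynomial whose degree grows as the tolerance decreases. We leave open whether almost linear time is possible with polynomial dependence on $1/\eta$.
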